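\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[A quantitative Kalman rank condition]
{A quantitative Kalman rank condition and BIBO stability on arbitrary
time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Time scale; controllability; observability; Gramian; control
cost; exponential stability; BIBO stability}

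\begin{abstract}
We prove a quantitative form of the Kalman rank condition, with
constants that do not depend on the time scale and without
regressivity. For a controllable time invariant system on an interval
of length $T\le T_0$, we determine every width of the $L^p$ reachable
set, $1\le p\le\infty$, within a factor $1+cT$. For small $T$ we find
every eigenvalue of the Gramian with relative error $O(T^2)$, for any
number of inputs. On intervals of any length we bound the control cost,
with the best exponent, by the length that remains when the longest gaps
are deleted. As a consequence, BIBO stability and uniform exponential
stability of a minimal time invariant system are equivalent on every
time scale that is unbounded above. For time varying systems with
bounded coefficients and bounded graininess, we prove this equivalence
under uniform stabilizability and detectability.
\end{abstract}

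\maketitle

\section{Introduction}

Our goal is to find out how much effort it takes to control
$x^\Delta=Ax+Bu$ on a nonuniform time domain, and to use the answer to
compare internal and external stability. For the calculus on time scales
we refer to \cite{BP}.

Davis, Gravagne, Jackson and Marks \cite[Theorem 2.7]{DGJM} characterize
controllability by Kalman's rank condition, for regressive systems on
time scales of bounded graininess. The interval has to contain enough
points, since one step with one input cannot control two states.
Bartosiewicz and Paw{\l}uszewicz \cite{BaPa} prove the criterion on
intervals with at least $n+1$ points; see also \cite{BW}. These results
say that a Gramian is invertible, but give no estimate of it. On a
nonuniform time scale the intervals are not translates of one another,
so they do not even show that the inverse stays bounded as the interval
moves.

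Much more is known when $\T=\R$. Seidman \cite{Se} and Seidman and Yong
\cite{SY} showed that the $L^p$ cost of control in time $T\to0$ is
asymptotic to a multiple of $T^{-\nu+1/p}$, where $\nu$ is the
controllability index. Goncharova and Ovseevich \cite{GO} used the
Brunovsk\'y form to obtain the limit shape of reachable sets. Recently
Tr\'elat and Zuazua \cite{TZ} found two terms of the expansion of every
Gramian eigenvalue for systems with one input. They point out that
several inputs lead to a different perturbation problem.

We obtain estimates of this precision on all time scales at once.
Theorem~\ref{main} shows that, for $T\le T_0$ and up to a factor $1+cT$,
each width of the reachable set is a product $s_jd_k$. The first factor
depends only on $(A,B)$, and the second only on the interval and on $p$.
Theorem~\ref{second} adds the next term for $p=2$ and small $T$, with any
number of inputs. Theorem~\ref{gap} bounds the cost on intervals of any
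length by a multiple of $\min\{1,\tau\}^{-\nu+1/p}$, where $\tau$ is the
length left after deleting the $\nu-1$ longest gaps. The difficulty
absent on $\R$ is that $d_k$ can be smaller than any power of $T$, so
the remainders in Taylor expansions have to be compared with $d_k$
itself.

We then turn to stability. In \cite[Theorem 5.13]{DGJM}, exponential
stability is related to a variant of BIBO stability defined through
shifts. Theorem~\ref{ti} treats ordinary BIBO stability, and $L^p$
stability, without regressivity or a bound on the graininess.
Theorem~\ref{tv} supplies the time varying converse left open in
\cite[Section 5.2]{DGJM}, for bounded coefficients and bounded
graininess, under uniform stabilizability and detectability.

We use the following conventions.
\begin{itemize}
\item $\T$ is a closed subset of $\R$. A \emph{gap} is an interval
$(t,\sigma(t))$ with $\mu(t)>0$.
\item Equations are solved forward in time only. Regressivity is never
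assumed.
\item Vector norms are Euclidean. The $L^p$ norms refer to the
$\Delta$-measure, which is the image of Lebesgue measure under
$t\mapsto\lfloor t\rfloor:=\max\{s\in\T:s\le t\}$. Integrals from $s$ to
$t$ are over $[s,t)$. Always $1\le p\le\infty$ and $1/p+1/q=1$.
\end{itemize}

\section{Controllability}

\subsection{Reachable Sets and Time Scale Polynomials}
Consider the system
\begin{equation}\label{sys}
x^\Delta(t)=Ax(t)+Bu(t),\qquad x(t_0)=0,
\end{equation}
on $[t_0,t_f]\cap\T$, where $t_0<t_f$ lie in $\T$,
$A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Put $T=t_f-t_0$.

\begin{definition}
The \emph{widths} $w_1\ge\dots\ge w_n$ of the reachable set
$\mathscr R=\{x(t_f):\|u\|_p\le1\}$ are
\[
w_j=\min_{\dim X=n-j+1}\ \max_{\xi\in X,\,|\xi|=1}\
\sup_{x\in\mathscr R}\xi^\top x .
\]
\end{definition}

Thus $w_n$ is the inradius of $\mathscr R$, and $1/w_n$ is the
\emph{control cost}, that is, the infimal $L^p$ norm needed to reach the
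worst unit target. For $p=2$ the numbers $\lambda_j=w_j^2$ are the
eigenvalues of
\[
\mathscr G_R(t_0,t_f)=\int_{t_0}^{t_f}
e_A(t_f,\sigma(s))BB^\top e_A(t_f,\sigma(s))^\top\,\Delta s .
\]
In the regressive case this is
$e_A(t_f,t_0)\mathscr G_Ce_A(t_f,t_0)^\top$, where $\mathscr G_C$ is the
Gramian of \cite{DGJM}.

We first describe the data that come from $(A,B)$. In this section we
write $F=A^\top$ and $C=B^\top$. Let $\cK_k$ be the range of
$[B\ AB\ \cdots\ A^{k-1}B]$, with $\cK_0=\{0\}$, and set
\[
r_k=\dim\cK_k,\qquad
\cN_k=\cK_k^\perp=\{\xi:CF^i\xi=0\text{ for }i<k\},\qquad
\cH_k=\cK_{k+1}\cap\cN_k .
\]
We assume the rank condition $r_n=n$; if it fails, one restricts
\eqref{sys} to the invariant subspace $\cK_n$. The
\emph{controllability index} $\nu$ is the least $k$ with $r_k=n$. An
index $j$ has \emph{level} $k$ if $r_k<j\le r_{k+1}$. The map $CF^k$ is
injective on $\cH_k$, and we denote its singular values there by
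\[
s_{r_k+1}\ge\dots\ge s_{r_{k+1}}>0 .
\]

Next come the data of the time scale. A \emph{window} is a compact time
scale $\W$ with $\min\W=0$ and $\max\W=T>0$. On a window put
\[
Jf(t)=\int_0^tf(s)\,\Delta s,\qquad h_k=J^k1,\qquad
\cP_k=\operatorname{span}\{h_0,\dots,h_{k-1}\},
\]
with $\cP_0=\{0\}$. H\"older's inequality gives $\|Jf\|_q\le T\|f\|_q$.
The number $k!\,h_k(t)$ is the measure of the set of $k$-tuples of
distinct points of $[0,t)\cap\W$. In particular $0\le h_k\le T^k/k!$,
and Picard iteration gives $e_F(t,0)=\sum_kF^kh_k(t)$.

\begin{definition}
Let $d_k=\dist(h_k,\cP_k)$, the distance being taken in $L^q(\W)$. Fix
\[
\pi_k=\sum_{i=0}^k\alpha_ih_{k-i},\qquad \alpha_0=1,\qquad
\|\pi_k\|_q=d_k,
\]
and write $\varphi_k(z)=\sum_{i=0}^k\alpha_iz^i$.
\end{definition}

To \eqref{sys} we attach the \emph{reflected} window
$\W=\{t_f-t:t\in[t_0,t_f]\cap\T\}$. The map $s\mapsto t_f-\sigma(s)$
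carries one $\Delta$-measure to the other. By the description of $h_k$
through tuples, it carries $e_A(t_f,\sigma(s))^\top$ to $e_F(\cdot,0)$.
Variation of constants and $L^p$--$L^q$ duality therefore give
\begin{equation}\label{dual}
\sup_{x\in\mathscr R}\xi^\top x=\|y_\xi\|_{L^q(\W)},\qquad
y_\xi:=Ce_F(\cdot,0)\xi=\sum_{l\ge0}(CF^l\xi)\,h_l .
\end{equation}
An upper bound for $\|y_\xi\|_q/|\xi|$ on a subspace of dimension $n-j+1$
is an upper bound for $w_j$. A lower bound on a subspace of dimension at
least $j$ is a lower bound for $w_j$, since such a subspace meets every
$X$ nontrivially.

The first lemma compares remainders with $d_k$. The determinant
recursion in its proof is a standard device in the theory of Chebyshev
systems \cite{KS}.

\begin{lemma}\label{poly}
On every window, $d_{k+1}\le Td_k$. If $d_k>0$, then the following hold.
\begin{itemize}
\item[(a)] $\dist(h_l,\cP_k)\le(k+1)T^{l-k}d_k$ for $l\ge k$.
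\item[(b)] Every finite sum $y=\sum_lc_lh_l$ with vector coefficients
satisfies
\[
|c_k|\le\frac{\|y\|_q}{d_k}+(k+1)\sum_{l>k}T^{l-k}|c_l| .
\]
\item[(c)] If $y=\sum_{l\le k}c_lh_l$, then
$|c_i|\le M_kT^{k-i}\|y\|_q/d_k$, where $M_k$ depends only on $k$. In
particular $|\alpha_i|\le M_kT^i$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $J\pi_k\in h_{k+1}+\cP_{k+1}$, we have $d_{k+1}\le Td_k$. So
$d_k>0$ implies $d_i>0$ for $i<k$.

Let $V_{k,l}(t_0,\dots,t_k)$ be the determinant with rows
$(h_0(t_i),\dots,h_{k-1}(t_i),h_l(t_i))$, where for this proof the $t_i$
are arbitrary points of $\W$. If $k\ge1$ and $t_0<\dots<t_k$, taking
differences of consecutive rows gives
\[
V_{k,l}(t_0,\dots,t_k)=\int_{t_0}^{t_1}\!\cdots\!\int_{t_{k-1}}^{t_k}
V_{k-1,l-1}(r_0,\dots,r_{k-1})\,\Delta r_{k-1}\cdots\Delta r_0 .
\]
Now $V_{0,0}=1$ and $0\le V_{0,l-k}\le T^{l-k}$. By induction
$0\le V_{k,l}\le T^{l-k}V_{k,k}$ on increasing tuples. By antisymmetry
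$|V_{k,l}|\le T^{l-k}|V_{k,k}|$ everywhere.

Let $D_k$ be the $L^q$ norm of $V_{k,k}$ for the product measure, and let
$V_{-1,-1}=D_{-1}=1$. As a function of $t_k$, the determinant $V_{k,l}$
lies in $V_{k-1,k-1}(t_0,\dots,t_{k-1})h_l+\cP_k$. Hence
\begin{equation}\label{det}
D_{k-1}\dist(h_l,\cP_k)\le\|V_{k,l}\|_q\le T^{l-k}D_k .
\end{equation}
Taking $l=k$ and iterating gives $D_{k-1}\ge d_0\cdots d_{k-1}>0$. On the
other hand, we may replace $h_k$ by $\pi_k$ in the last column of
$V_{k,k}$. Expansion along that column gives $D_k\le(k+1)d_kD_{k-1}$.
Together with \eqref{det} this proves (a).

For (b), take the scalar product of $y$ with a unit vector in the
direction of $c_k$. This gives
$|c_k|d_k\le\|y\|_q+\sum_{l>k}|c_l|\dist(h_l,\cP_k)$, and (a) applies.
Part (c) follows from (b) by downward induction on $i$, because
$1/d_i\le T^{k-i}/d_k$.
\end{proof}

The second lemma produces the directions in which $\mathscr R$ is thin.

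\begin{lemma}\label{test}
If $\xi\in\cN_k$, then
$y_{\varphi_k(F)\xi}=\sum_{l\ge k}(CF^l\xi)\,J^{l-k}\pi_k$.
\end{lemma}

\begin{proof}
The left side is $\sum_{a\ge0}\sum_{i\le k}\alpha_i(CF^{a+i}\xi)h_a$.
Terms with $a+i<k$ vanish. Those with $a+i=l\ge k$ add up to
$(CF^l\xi)\sum_{i\le k}\alpha_ih_{l-i}=(CF^l\xi)J^{l-k}\pi_k$.
\end{proof}

\subsection{Intervals of Bounded Length}
We can now prove the main result. As in \cite{GO}, feedback is used to
make the system nilpotent.

\begin{theorem}[Quantitative Kalman Rank Condition]\label{main}
Let $(A,B)$ satisfy the rank condition and let $T_0>0$. There is
$c=c(A,B,T_0)$ such that, for every time scale, every interval of length
$T\le T_0$, every $p\in[1,\infty]$ and every index $j$ of level $k$,
\[
\frac{s_jd_k}{1+cT}\le w_j\le(1+cT)\,s_jd_k .
\]
In particular, the control cost is within a factor $1+cT$ of
$1/(s_nd_{\nu-1})$.
\end{theorem}

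\begin{proof}
All constants depend only on $A$, $B$ and $T_0$. By Brunovsk\'y's theorem
\cite{Br}, there is $L\in\R^{n\times m}$ such that $A+BL^\top$ is
nilpotent and has exactly $r_{k+1}-r_k$ Jordan blocks of size greater
than $k$, for each $k$. So $\hat F=F+LC$ satisfies
$\dim\ker\hat F^k=r_k$. For $\hat y_\xi=Ce_{\hat F}(\cdot,0)\xi$,
variation of constants gives
\[
\hat y_\xi(t)-y_\xi(t)
=\int_0^tCe_{\hat F}(t,\sigma(s))Ly_\xi(s)\,\Delta s
=\int_0^tCe_F(t,\sigma(s))L\hat y_\xi(s)\,\Delta s .
\]
Both kernels are bounded, since $\|e_F(t,s)\|\le e^{\|F\|(t-s)}$ for any
matrix $F$. Thus $\|y_\xi\|_q$ and $\|\hat y_\xi\|_q$ agree within a
factor $1+O(T)$. The spaces $\cN_k$ are the same for $F$ and $\hat F$,
and $C\hat F^k=CF^k$ on $\cN_k$. We may therefore assume that
$F=\hat F$. All sums below are then finite.

The matrix $\varphi_k(F)$ is unipotent, hence invertible. If $d_k=0$,
Lemma~\ref{test} shows that $\|y_\xi\|_q=0$ on $\varphi_k(F)\cN_k$. This
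space has dimension $n-r_k\ge n-j+1$, so $w_j=0$. From now on let
$d_k>0$.

\emph{Upper bound.} Let $Y'\subset\cH_k$ be spanned by the singular
vectors numbered $j,\dots,r_{k+1}$. The space $Y'\oplus\cN_{k+1}$ has
dimension $n-j+1$, and $|CF^k\xi|\le s_j|\xi|$ on it. For such $\xi$,
Lemma~\ref{test} gives
\[
\|y_{\varphi_k(F)\xi}\|_q\le d_k\sum_{l\ge k}T^{l-k}|CF^l\xi|
\le d_k(s_j+O(T))|\xi| .
\]
By Lemma~\ref{poly}(c), $\varphi_k(F)=I+O(T)$. Its inverse is a finite
Neumann series, so it is also $I+O(T)$. The upper bound follows.

\emph{Lower bound.} The space $\ker F^{k+1}$ has dimension
$r_{k+1}\ge j$. For $\xi$ in it, Lemma~\ref{poly}(c) bounds every
$|CF^i\xi|$ by a constant times $\|y_\xi\|_q/d_k$. By the rank condition
the same is true of $|\xi|$. Hence $w_j\ge c_1d_k$ with $c_1>0$.

To find the exact constant, let $Y\subset\cH_k$ be spanned by the
singular vectors numbered $r_k+1,\dots,j$. Then $\cK_k\oplus Y$ has
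dimension $j$. Let $\xi=\eta+\zeta$ be a unit vector with
$\eta\in\cK_k$ and $\zeta\in Y$, and suppose that
$\|y_\xi\|_q\le s_jd_k$. For $i<k$, Lemma~\ref{poly}(b) gives
\[
|CF^i\eta|=|CF^i\xi|\le s_jd_k/d_i+O(T)=O(T).
\]
The map $\eta\mapsto(CF^i\eta)_{i<k}$ is injective on $\cK_k$, so
$|\eta|=O(T)$. Using Lemma~\ref{poly}(b) once more,
\[
\|y_\xi\|_q/d_k\ge|CF^k\xi|-O(T)\ge s_j|\zeta|-O(T)\ge s_j-c_2T .
\]
The resulting inequality also holds if $\|y_\xi\|_q>s_jd_k$. Thus
$w_j\ge d_k\max\{c_1,s_j-c_2T\}$, which is at least $s_jd_k/(1+cT)$ for
large enough $c$.
\end{proof}

\begin{example}\label{quantum}
Let $p=2$, $\beta>1$, $\T=\{0\}\cup\{\beta^i:i\in\mathbb Z\}$ and
$t_0=0$. Write $[i]=(\beta^i-1)/(\beta-1)$ and $[k]!=[1]\cdots[k]$. In
the original variable $s$, the function $h_k$ is
$\prod_{i=1}^k(T-\beta^is)/[k]!$; see \cite[Section 1.6]{BP}. Also
$\int_0^Ts^i\Delta s=T^{i+1}/[i+1]$. Writing the squared distance as a
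ratio of Gram determinants and using Cauchy's determinant, we get
\[
d_k^2=\frac{\beta^{k(2k+1)}([k]!)^2}{[2k]!\,[2k+1]!}\,T^{2k+1}.
\]
The limit $\beta\to1$ is the value for $\T=\R$.
\end{example}

For $p=2$ we can go one order further. The $\pi_i$ are then orthogonal.
If $d_k>0$, put
\[
b_k=\langle J\pi_k,\pi_k\rangle/d_k^2,\qquad
a_k=b_0+\dots+b_{k-1},\qquad a_0=0 .
\]
Clearly $|b_k|\le T$. Fubini's theorem gives
$2\langle Jf,f\rangle=(\int_0^Tf\Delta t)^2-\int_0^T\mu f^2\Delta t$, so
these numbers are given by averages of the graininess of $\W$:
\begin{equation}\label{bk}
b_0=\frac T2-\frac1{2T}\int_0^T\mu\,\Delta t,\qquad
b_k=-\frac1{2d_k^2}\int_0^T\mu\,\pi_k^2\,\Delta t\quad(k\ge1).
\end{equation}
On $\cH_k$ define the quadratic forms
\[
Q(\zeta)=|CF^k(I+b_kF)\zeta|^2,\qquad R(\zeta)=|(I-a_kF)\zeta|^2,
\]
where again $F=A^\top$. For small $T$ the form $R$ is positive definite.
Let $\Lambda_{r_k+1}\ge\dots\ge\Lambda_{r_{k+1}}$ be the eigenvalues of
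$Q$ relative to $R$. Then $\Lambda_j=s_j^2+O(T)$.

\begin{theorem}[Two-Term Expansion of the Gramian]\label{second}
Let $(A,B)$ satisfy the rank condition. There are $T_1,c>0$, depending
only on $(A,B)$, such that on every interval of length $T\le T_1$ of
every time scale, the eigenvalues of $\mathscr G_R$ satisfy
\[
|\lambda_j-d_k^2\Lambda_j|\le cT^2d_k^2
\]
whenever $j$ has level $k$ and $d_k>0$.
\end{theorem}

\begin{proof}
Throughout $T$ is small, with $T\le1$ and $T\|F\|\le1/2$, and constants
depend only on $(A,B)$. For $i\le k$ let
$\rho_i=\langle h_{i+1},\pi_i\rangle/d_i^2$, and let $\rho_{-1}=0$. By
the Gram--Schmidt formula,
$\pi_i\in h_i-\rho_{i-1}h_{i-1}+\cP_{i-1}$ for $i\ge1$. So
$J\pi_i\in h_{i+1}-\rho_{i-1}h_i+\cP_i$ for $i\ge0$, which gives
$b_i=\rho_i-\rho_{i-1}$. With Lemma~\ref{poly}(c) we obtain
\begin{equation}\label{rho}
\rho_i=a_{i+1},\qquad \varphi_k(F)=I-a_kF+O(T^2).
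\end{equation}

\emph{Upper bound.} Choose $Y'\subset\cH_k$ of dimension $r_{k+1}-j+1$ on
which $Q\le\Lambda_jR$. Let $\xi=\zeta+\omega$ with $\zeta\in Y'$ and
$\omega\in\cN_{k+1}$, and put $\xi'=\varphi_k(F)\xi$. Lemma~\ref{test}
and $\|J^i\pi_k\|_2\le T^id_k$ give
\begin{align*}
\|y_{\xi'}\|_2^2/d_k^2
&=|CF^k\xi|^2+2b_k(CF^k\xi)^\top CF^{k+1}\xi+O(T^2|\xi|^2)\\
&=Q(\zeta)+O(T|\zeta||\omega|+T^2|\xi|^2).
\end{align*}
By \eqref{rho},
$|\xi'|^2=R(\zeta)+|\omega|^2+O(T|\zeta||\omega|+T|\omega|^2+T^2|\xi|^2)$.
Since $\Lambda_j\ge s_j^2/2$ for small $T$,
\[
\|y_{\xi'}\|_2^2/d_k^2-\Lambda_j|\xi'|^2
\le-\tfrac14s_j^2|\omega|^2+O(T|\zeta||\omega|+T^2|\xi|^2)
\le cT^2|\xi'|^2 .
\]
The vectors $\xi'$ form a space of dimension $n-j+1$, so
$\lambda_j\le d_k^2(\Lambda_j+cT^2)$.

\emph{Lower bound.} Choose $Y\subset\cH_k$ of dimension $j-r_k$ on which
$Q\ge\Lambda_jR$. For small $T$, the vectors $\xi=\eta+(I-a_kF)\zeta$
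with $\eta\in\cK_k$ and $\zeta\in Y$ form a space of dimension $j$, and
$|\zeta|\le2|\xi|$. By \eqref{dual}, \eqref{rho} and
Lemma~\ref{poly}(a),
\[
v_i:=\frac1{d_i^2}\int_0^Ty_\xi\pi_i\,\Delta t
=CF^i(I+a_{i+1}F)\xi+O(T^2|\xi|),\qquad i\le k .
\]
For $i<k$ we have $CF^i\zeta=0$. We also have
$(a_{i+1}-a_k)CF^{i+1}\zeta=0$, because the scalar vanishes if $i=k-1$
and the vector vanishes if $i<k-1$. Therefore
\begin{align*}
v_i&=CF^i\eta+O(T|\eta|+T^2|\zeta|)\qquad(i<k),\\
v_k&=CF^k(I+b_kF)\zeta+O(|\eta|+T^2|\zeta|).
\end{align*}
Apply Bessel's inequality, and use $d_i\ge d_k/T$ for $i<k$. With some
$\gamma>0$ we get
\[
\|y_\xi\|_2^2/d_k^2\ge T^{-2}\sum_{i<k}|v_i|^2+|v_k|^2
\ge\gamma T^{-2}|\eta|^2+Q(\zeta)-O(|\eta||\zeta|+T^2|\zeta|^2).
\]
Since $|\xi|^2=R(\zeta)+O(|\eta||\zeta|+|\eta|^2)$, it follows that
\[
\|y_\xi\|_2^2/d_k^2-\Lambda_j|\xi|^2
\ge\tfrac12\gamma T^{-2}|\eta|^2-O(|\eta||\zeta|+T^2|\zeta|^2)
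\ge-cT^2|\xi|^2 . \qedhere
\]
\end{proof}

If $s_j$ is simple within its level and has unit singular vector $\zeta$,
first order perturbation of $\Lambda_j$ gives
\[
\lambda_j=d_k^2\Big(s_j^2+2a_ks_j^2\,\zeta^\top A\zeta
+2b_k\,\zeta^\top A^kBB^\top(A^\top)^{k+1}\zeta+O(T^2)\Big).
\]
On $\R$, formula \eqref{bk} gives $b_0=T/2$ and $b_k=0$ for $k\ge1$. With
one input we then recover the eigenvalue formula
$\lambda_j=d_k^2s_j^2(1+T\zeta^\top A\zeta+O(T^2))$ of
\cite[Theorem 1]{TZ}. That theorem also treats eigenvectors and
analyticity in $T$, which we do not consider.

\subsection{Intervals of Arbitrary Length}
The constants above depend on a bound for $T$, and so on a bound for the
gaps. We now give an estimate that is free of both.

\begin{definition}
Let $\tau_k$ be $T$ minus the total length of the $k$ longest gaps of the
interval, or of all its gaps if there are fewer than $k$.
\end{definition}

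Reflection does not change $\tau_k$. Note that $\tau_k>0$ exactly when
the interval has at least $k+2$ points. The next lemma is proved by
compactness, so its constant is not explicit.

\begin{lemma}\label{compact}
Fix a matrix $C$ and an integer $\nu\ge1$. Let $\mathcal F$ be a compact
set of square matrices such that $\bigcap_{l<\nu}\ker CF^l=\{0\}$ for
each $F\in\mathcal F$. There is $c>0$ such that
$\|Ce_F(\cdot,0)\xi\|_q\ge c|\xi|$ for all $F\in\mathcal F$, all $q$ and
$\xi$, and all windows with $\tau_{\nu-1}\ge1$.
\end{lemma}

\begin{proof}
We first reduce to windows of bounded length. Shorten to length $1$ every
gap that is longer than $1$. If there are at most $\nu-1$ such gaps,
$\tau_{\nu-1}$ does not change. Otherwise the new window has at least
$\nu$ gaps of length $1$. In both cases $\tau_{\nu-1}\ge1$ still holds.
If the new window is longer than $\nu$, cut it at its first point that is
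at least $\nu$. The resulting window has length at most $\nu+1$, and
still $\tau_{\nu-1}\ge1$.

Divide $e_F(t,0)\xi$ by the product of the original lengths of the
shortened gaps that precede $t$. Regard the result as a function $z$ on
the new window. Since $(I+\mu F)/\mu=I+F-(1-1/\mu)I$, we have
\begin{equation}\label{theta}
z^\Delta=(F-\theta(t)I)z,\qquad z(0)=\xi,\qquad 0\le\theta\le1 .
\end{equation}
Here $\theta=1-1/\mu$ at the left end of a shortened gap of original
length $\mu$, and $\theta=0$ elsewhere. We have decreased both the
measure and the size of the function, so
$\|Cz\|_1\le(\nu+1)\|Ce_F(\cdot,0)\xi\|_q$.

If the lemma fails, there are thus windows $\W_i\subset[0,\nu+1]$ with
$\tau_{\nu-1}\ge1$, and solutions $z_i$ of \eqref{theta} with data
$F_i,\theta_i$, such that $|z_i(0)|=1$ and $\|Cz_i\|_1\to0$. Across the
gaps, extend $z_i$ affinely and $\theta_i$ by its value at the left end.
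Extend both as constants beyond $\max\W_i$. By Gronwall's inequality the
$z_i$ are uniformly bounded and uniformly Lipschitz. Along a subsequence,
$\W_i\to\W$ in the Hausdorff metric, $F_i\to F\in\mathcal F$, $z_i\to z$
uniformly, and $\theta_i\to\theta$ weak-$*$ in $L^\infty(0,\nu+1)$. For
$0<t<\max\W$ we have
$\lfloor t\rfloor_{\W_i}\to\lfloor t\rfloor_\W$, except possibly at the
countably many right ends of gaps of $\W$. Passing to the limit in the
integral equations gives $|z(0)|=1$ and
\begin{equation}\label{limit}
z'(t)=(F-\theta(t)I)z(\lfloor t\rfloor),\qquad Cz(\lfloor t\rfloor)=0
\qquad\text{for a.e. }t\in(0,\max\W).
\end{equation}
The window $\W$ has at least $\nu+1$ points. Otherwise its length would
be filled by at most $\nu-1$ gaps. Each is a limit of gaps of $\W_i$, and
so $\tau_{\nu-1}(\W_i)$ would tend to $0$.

Let $E_0=\W$. Obtain $E_{l+1}$ from $E_l$ by removing the maximum if it is
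isolated, and removing nothing otherwise. For $l<\nu$ the set $E_l$ has
at least two points, and $E_{l+1}$ is the support of its
$\Delta$-measure. Suppose that $l<\nu$ and
$CF^lz(\lfloor t\rfloor)=0$ for almost every $t<\max E_l$, as is true for
$l=0$. By continuity $CF^lz=0$ on $E_{l+1}$. By \eqref{limit},
\[
(CF^lz)'(t)=CF^{l+1}z(\lfloor t\rfloor)
\qquad\text{for a.e. }t<\max E_{l+1}.
\]
So $CF^lz$ is affine on the gaps of $E_{l+1}$, and hence vanishes on all
of $[0,\max E_{l+1}]$. Its derivative vanishes too, which is the
induction hypothesis for $l+1$. Since $0\in E_\nu$, we conclude that
$CF^lz(0)=0$ for all $l<\nu$. This contradicts $|z(0)|=1$.
\end{proof}

\begin{theorem}[Uniform Bound for the Control Cost]\label{gap}
Let $(A,B)$ satisfy the rank condition. There is $c=c(A,B)>0$ such that,
on every interval of every time scale and for every $p\in[1,\infty]$,
\[
w_n\ge c\,\min\{1,\tau_{\nu-1}\}^{\nu-1/p}.
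\]
\end{theorem}

\begin{proof}
We use the dilation familiar from the theory of fast controls on $\R$;
see \cite{SY} and \cite[Section 1.2]{Ma}. Let $P_\varepsilon$ be
multiplication by $\varepsilon^k$ on $\cH_k$, and put
$F_\varepsilon=\varepsilon P_\varepsilon FP_\varepsilon^{-1}$. Then
$CP_\varepsilon=C$. Since $F\cN_l\subset\cN_{l-1}$, the block
$F_{kl}\colon\cH_l\to\cH_k$ vanishes unless $k\ge l-1$. The blocks of
$F_\varepsilon$ are $\varepsilon^{1+k-l}F_{kl}$. So $F_\varepsilon$ has a
limit $F_0$ as $\varepsilon\to0$, which retains only the blocks
$F_{l-1,l}$. The map $CF_0^l$ agrees with $CF^l$ on $\cH_l$, where it is
injective, and it vanishes on the other $\cH_k$. For $\varepsilon>0$ we
have $CF_\varepsilon^l=\varepsilon^lCF^lP_\varepsilon^{-1}$. Thus
Lemma~\ref{compact} applies to $\{F_\varepsilon:0\le\varepsilon\le1\}$.

We may assume that $\varepsilon:=\min\{1,\tau_{\nu-1}\}>0$. The window
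$\W/\varepsilon$ has $\tau_{\nu-1}\ge1$, so
\[
\|y_\xi\|_{L^q(\W)}
=\varepsilon^{1/q}
\|Ce_{F_\varepsilon}(\cdot,0)P_\varepsilon\xi\|_{L^q(\W/\varepsilon)}
\ge c\,\varepsilon^{1/q+\nu-1}|\xi| . \qedhere
\]
\end{proof}

The same lemma lets us estimate $d_k$ from the lengths of the gaps.

\begin{theorem}[Gap Estimates]\label{dk}
If $\tau_k=0$, then $d_k=0$. Otherwise
\[
c_k\,\tau_k^{k+1/q}\le d_k\le\tau_0\tau_1\cdots\tau_{k-1}\,\tau_k^{1/q},
\]
where $c_k>0$ depends only on $k$. If the $k$ longest gaps come last in
$\W$, so that they fill $[\tau_k,T]$, then $d_k\le\tau_k^{k+1/q}$.
\end{theorem}

\begin{proof}
If $\tau_k=0$, then $\W$ has at most $k+1$ points and $h_k=0$ on
$\W\setminus\{T\}$. For the lower bound, dilate so that $\tau_k=1$; both
sides are homogeneous of degree $k+1/q$. Now apply Lemma~\ref{compact}
with $\nu=k+1$ to the chain of $k+1$ integrators, whose outputs are the
functions $\sum_{i\le k}\xi_ih_i$.

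For the upper bound, note that $h_k(T)$ is the measure of the increasing
$k$-tuples for any measurable linear order on $\W$. Choose an order that
begins with the left ends of the $k$ longest gaps, longest first. The
$i$-th entry of an increasing tuple avoids the first $i-1$ of these
points. Hence $h_k(T)\le\tau_0\cdots\tau_{k-1}$ for all $k$, and we use
\[
d_k\le\|h_k\|_q\le h_k(T)^{1-1/q}h_{k+1}(T)^{1/q}.
\]

For the last claim let $b=\tau_k$, $f_0=1$ and
$f_{i+1}=Jf_i-(Jf_i)(b)$. Then $f_k\in h_k+\cP_k$. By induction,
$|f_k|\le b^k$ on $[0,b]$ and $f_k$ vanishes at
$b,\sigma(b),\dots,\sigma^{k-1}(b)$. So $\|f_k\|_q\le b^{k+1/q}$.
\end{proof}

By Theorems \ref{main} and \ref{dk}, Theorem~\ref{gap} is attained up to
a constant on every interval of length at most $T_0$ that \emph{begins}
with its $\nu-1$ longest gaps. Its exponent is therefore optimal for
every controllable pair. We also obtain the following sharp and uniform
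form of Kalman's criterion.

\begin{corollary}\label{uniform}
The system is controllable on $[t_0,t_f]$ if and only if the rank
condition holds and $[t_0,t_f]\cap\T$ has at least $\nu+1$ points. Under
the rank condition there is $\gamma=\gamma(A,B)>0$ such that, on every
time scale with $\mu\le\bar\mu$,
\[
\mathscr G_R(t_0,t_f)\ge\gamma I\qquad\text{whenever }
t_f-t_0\ge(\nu-1)\bar\mu+1 .
\]
\end{corollary}

\begin{proof}
Controllability means $w_n>0$, and $\mathscr R\subset\cK_n$. So the first
claim follows from Theorems \ref{main} and \ref{dk}. In the second claim
$\tau_{\nu-1}\ge1$, and Theorem~\ref{gap} applies with $p=2$.
\end{proof}

\begin{example}\label{order}
The order of the gaps matters. Take a controllable pair with $n=2$ and
$m=1$, and let $p=2$. Since $h_1(t)=t$, on a window of length $1$ the
number $d_1^2$ is the variance of the $\Delta$-measure. On
$\T=[0,\varepsilon]\cup\{1\}$ the reflected window gives
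$d_1^2\sim\varepsilon$ as $\varepsilon\to0$, so the cost is of order
$\varepsilon^{-1/2}$. On $\T=\{0\}\cup[1-\varepsilon,1]$ it gives
$d_1^2=\varepsilon^3/3-\varepsilon^4/4$, so the cost is of order
$\varepsilon^{-3/2}$. Both have $\tau_1=\varepsilon$, and they realize
the two extremes of Theorem~\ref{dk}.
\end{example}

\section{Observability}

Consider $x^\Delta=Ax$, $y=Cx$ on $[t_0,t_f]\cap\T$, and define
\[
o_j=\min_{\dim X=n-j+1}\ \max_{\xi\in X,\,|\xi|=1}
\|Ce_A(\cdot,t_0)\xi\|_q .
\]
For $q=2$ the $o_j^2$ are the eigenvalues of the observability Gramian
\[
\mathscr G_O(t_0,t_f)=\int_{t_0}^{t_f}
e_A(t,t_0)^\top C^\top Ce_A(t,t_0)\,\Delta t .
\]

\begin{theorem}[Quantitative Observability Rank Condition]\label{obs}
Suppose that $(A^\top,C^\top)$ satisfies the rank condition. Form $\nu$,
$s_j$ and $\cH_k$ from this pair, and form $d_k$, $a_k$ and $b_k$ from
the unreflected window $([t_0,t_f]\cap\T)-t_0$. Then Theorems
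\ref{main}, \ref{second} and \ref{gap} and Corollary~\ref{uniform} hold
with $o_j$, $\mathscr G_O$ and observability in place of $w_j$,
$\mathscr G_R$ and controllability. In particular, on every interval of
every time scale,
\[
\|y\|_q\ge c(A,C)\min\{1,\tau_{\nu-1}\}^{\nu-1+1/q}\,|x(t_0)| .
\]
\end{theorem}

\begin{proof}
By \eqref{dual}, the $o_j$ are the widths of the pair $(A^\top,C^\top)$
on the interval $[-t_f,-t_0]$ of the time scale $-\T$.
\end{proof}

The reflection cannot be dropped. By Example~\ref{order}, the costs of
controlling a system and of observing its transpose on the same interval
can have different orders of magnitude.

\section{Stability}

In this section $\sup\T=\infty$. We consider
\begin{equation}\label{io}
x^\Delta(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),
\end{equation}
with rd-continuous coefficients and transition matrix $\Phi(t,s)$,
$t\ge s$.

\begin{definition}
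System \eqref{io} is \emph{uniformly exponentially stable} \cite{PSW} if
there are $K,\alpha>0$ with $\|\Phi(t,s)\|\le Ke^{-\alpha(t-s)}$ for all
$t\ge s$. It is \emph{$L^p$ stable} if there is $\eta$ such that, for
every $t_0$ and every $u\in L^p$, the response with $x(t_0)=0$ satisfies
$\|y\|_p\le\eta\|u\|_p$ on $[t_0,\infty)$.
\end{definition}

By approximation, it is enough to test continuous inputs. For $p=\infty$
this is uniform BIBO stability as in \cite[Definition 5.5]{DGJM}.

\subsection{BIBO Stability in the Time Varying Case}
Suppose that $\mu\le\bar\mu<\infty$. An \emph{$\ell$-step} is an interval
$[s,t]$ with endpoints in $\T$ and $\ell\le t-s\le\ell+\bar\mu$. Every
point of $\T$ begins an $\ell$-step.

\begin{definition}
System \eqref{io} is \emph{uniformly stabilizable} if there are
$\ell,K>0$ such that, on every $\ell$-step, every state $x(s)=\xi$ can be
steered to $|x(t)|\le|\xi|/2$ by an input with $\|u\|_\infty\le K|\xi|$.
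It is \emph{uniformly detectable} if there are $\ell',K>0$ such that, on
every $\ell'$-step and for every $\xi$,
\[
|\Phi(t,s)\xi|\le\tfrac12|\xi|+K\int_s^t|C(r)\Phi(r,s)\xi|\,\Delta r .
\]
\end{definition}

Conditions of this kind are used for semigroups in \cite{TWX}. For
bounded coefficients they follow from uniform Gramian bounds, the
Gramians being defined as before with $\Phi$ in place of $e_A$. Indeed,
if $\mathscr G_R\ge\gamma I$ on all $\ell$-steps, the input
\[
u(r)=-B(r)^\top\Phi(t,\sigma(r))^\top\mathscr G_R(s,t)^{-1}\Phi(t,s)\xi
\]
steers $\xi$ to $0$ and is bounded by a constant times $|\xi|$. If
$\mathscr G_O\ge\gamma I$ on all $\ell'$-steps, the free output satisfies
$\gamma|\xi|^2\le\|y\|_2^2\le c|\xi|\,\|y\|_1$, which gives
detectability.

In classical time, the next result goes back to Silverman and Anderson
\cite{SA} under Gramian bounds, and to Anderson \cite{An} under
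stabilizability and detectability. We follow the same strategy, and
finish with the test sequence used in Perron-type theorems.

\begin{theorem}[Time Varying Converse]\label{tv}
Suppose that $\mu$, $A$, $B$ and $C$ are bounded, and fix
$p\in[1,\infty]$. Then \eqref{io} is uniformly exponentially stable if
and only if it is $L^p$ stable, uniformly stabilizable and uniformly
detectable.
\end{theorem}

\begin{proof}
Assume uniform exponential stability. Stabilizability, with $u=0$, and
detectability hold for long enough steps. The kernel
$C(t)\Phi(t,\sigma(s))B(s)$, $s<t$, is bounded by
$ce^{\alpha\bar\mu}e^{-\alpha(t-s)}$. Since $\mu$ is bounded, its
$\Delta$-integrals in $s$ and in $t$ are uniformly bounded. Schur's test
gives $L^p$ stability.

Conversely, assume the three properties. Fix $t_0$; no constant below
depends on it. Let $z$ be the state produced by $u\in L^p$ from
$z(t_0)=0$. Divide $[t_0,\infty)$ into $\ell'$-steps $[t_i',t_{i+1}']$,
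and let $U_i$ and $Y_i$ be the $L^p$ norms of $u$ and $Cz$ on the $i$-th
step. On that step $|z(t)-\Phi(t,t_i')z(t_i')|\le cU_i$. Detectability
therefore gives
\[
|z(t_{i+1}')|\le\tfrac12|z(t_i')|+c(U_i+Y_i).
\]
By Young's inequality and $L^p$ stability, the maxima of $|z|$ over these
steps form a sequence of $\ell^p$ norm at most $c\|u\|_p$. Now divide
$[t_0,\infty)$ into $\ell$-steps $[t_j,t_{j+1}]$. Each $\ell'$-step
contains a bounded number of the $t_j$, so
\begin{equation}\label{state}
\|(z(t_j))_j\|_{\ell^p}\le c\|u\|_p .
\end{equation}

Let $(f_i)_{i\ge0}$ be a finitely supported sequence of vectors. Apply
stabilizability repeatedly, starting from $f_i$ at time $t_i$. This gives
an input $u_i$, zero before $t_i$, and a trajectory $x_i$ such that, for
$j\ge i$,
\[
|x_i(t_j)|\le2^{i-j}|f_i|,\qquad
|u_i|\le K2^{i-j}|f_i|\ \text{ on }[t_j,t_{j+1}).
\]
For $u=\sum_iu_i$, Young's inequality gives $\|u\|_p\le c\|f\|_{\ell^p}$.
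By linearity,
\[
g_j:=\sum_{i\le j}\Phi(t_j,t_i)f_i=\sum_{i\le j}x_i(t_j)-z(t_j).
\]
With \eqref{state} we obtain $\|g\|_{\ell^p}\le M\|f\|_{\ell^p}$ for some
constant $M$.

A sequence with one nonzero term shows that $\|\Phi(t_j,t_i)\|\le M$.
Next let $|\xi|=1$, and take $f_i=\Phi(t_i,t_0)\xi$ for $i<N$ and $f_i=0$
otherwise. For $N\le j<2N$ we have $g_j=N\Phi(t_j,t_0)\xi$, and so
$|g_j|\ge N|\Phi(t_{2N},t_0)\xi|/M$. Hence
\[
N^{1+1/p}|\Phi(t_{2N},t_0)\xi|/M\le\|g\|_{\ell^p}\le M^2N^{1/p}.
\]
For a fixed $N\ge2M^3$ this gives $\|\Phi(t_{2N},t_0)\|\le1/2$. Here
$t_0$ is arbitrary and $2N\ell\le t_{2N}-t_0\le2N(\ell+\bar\mu)$. Since
$A$ is bounded, iteration yields uniform exponential stability.
\end{proof}

\subsection{BIBO Stability in the Time Invariant Case}
Theorem~\ref{gap} allows arbitrarily long gaps. Because of this, bounded
graininess is a conclusion of the next theorem and need not be assumed.

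\begin{theorem}[Equivalence of BIBO and Exponential Stability]\label{ti}
Let $\T$ be any time scale that is unbounded above. Let $A$, $B$ and $C$
be constant, and suppose that $G(z)=C(zI-A)^{-1}B$ is not identically
zero. The following are equivalent.
\begin{itemize}
\item[(i)] System \eqref{io} is $L^p$ stable for some $p\in[1,\infty]$.
\item[(ii)] It is $L^p$ stable for every $p\in[1,\infty]$.
\item[(iii)] A minimal realization of $G$ is uniformly exponentially
stable.
\item[(iv)] For every pole $\lambda$ of $G$, the equation
$x^\Delta=\lambda x$ is uniformly exponentially stable.
\end{itemize}
Each of these implies that $\T$ has bounded graininess.
\end{theorem}

\begin{proof}
By the power series for $e_A$, the kernel $Ce_A(t,\sigma(s))B$ depends
only on the matrices $CA^kB$, and so only on $G$. We may therefore assume
that the realization is minimal. Then both rank conditions hold,
$B\ne0$, $C\ne0$, and the poles of $G$ are the eigenvalues of $A$.

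The equivalence of (iii) and (iv) is known \cite{DKSW}, and we recall the
argument. Eigenvectors show that (iii) implies (iv). Under (iv), the
inequality $|1+\mu(t)\lambda|\le Ke^{-\alpha\mu(t)}$ bounds $\mu$. One
then puts $A$ in triangular form and estimates the components in turn by
variation of constants, with a slightly smaller exponent each time. This
gives (iii). Since $\mu$ is bounded, (ii) follows by Theorem~\ref{tv}.
Clearly (ii) implies (i).

Assume (i). We first show that $\mu$ is bounded. Call an interval
\emph{long} if it is a union of $n$ consecutive intervals of length at
least $1$ with endpoints in $\T$. Deleting $n-1$ gaps leaves one of these
intact, so a long interval has $\tau_{n-1}\ge1$. Every point of $\T$
begins a long interval. Every point outside a bounded initial part of
$\T$ ends one. Let $\mu(s)>0$.

If $p=\infty$, choose a unit vector $v$ with $Bv\ne0$. Let $u(s)=v$, and
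let $u=0$ elsewhere. Then $x(\sigma(s))=\mu(s)Bv$. Theorem~\ref{obs}, on
a long interval beginning at $\sigma(s)$, gives $c\mu(s)|Bv|\le\eta$.

If $p<\infty$, choose a unit vector $\xi$ with $C\xi\ne0$, and suppose
that $s$ ends a long interval. By Theorem~\ref{gap}, an input supported
in that interval, with $\|u\|_p\le2/c$, produces $x(s)=\xi$. The point
$s$ has measure $\mu(s)$, so
$\mu(s)^{1/p}|C\xi|\le\|y\|_p\le2\eta/c$. The remaining points $s$ lie in
a bounded set, on which $\mu$ is bounded.

Thus $\mu\le\bar\mu<\infty$ in both cases. By Corollary~\ref{uniform} and
Theorem~\ref{obs}, both Gramians are at least $\gamma I$ on all
$\ell$-steps, where $\ell=n\bar\mu+1$. So the system is uniformly
stabilizable and uniformly detectable, and Theorem~\ref{tv} gives (iii).
\end{proof}

The pole criterion in \cite[Theorem 5.15]{DGJM}, stated for the shift
variant of BIBO stability, uses the region $\mathcal S(\T)$ of
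\cite{PSW}. This region describes exponential decay from a fixed initial
time. It cannot be used in (iv).

\begin{example}
Build $\T\subset[0,\infty)$ in stages $i=1,2,\dots$. Stage $i$ consists
of $i^2$ gaps of length $1/2$ followed by $i$ gaps of length $3$. The
system
\[
x^\Delta=-x+u,\qquad y=x,
\]
is regressive and minimal. Free solutions are multiplied by $1/2$ across
a short gap and by $-2$ across a long one. Hence
$t^{-1}\log|e_{-1}(t,0)|\to-2\log2$, and the pole $-1$ lies in
$\mathcal S(\T)$. However, free solutions grow by a factor $2^i$ over the
second part of stage $i$. So (iv) fails, and by Theorem~\ref{ti} the
system is not $L^p$ stable for any $p$.
\end{example}

\end{document}
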